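# A Short Proof of the Mixed Policy Improvement Bound via a Corrected Soft Value Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy mixture lets an agent in Maximum Entropy Reinforcement Learning (MERL) benefit from a referential policy with a performance guarantee, namely the mixed policy improvement bound of Yu, Li, Liang and Zhao. However, its original proof takes five lemmas and a coupling argument. The shorter techniques available for related bounds still need two stages: a performance difference identity, and then an estimate of how the state distribution moves. In this paper, we remove the second stage. We add the discounted sum of advantages, scaled by the mixing weight, to the current soft value function, and apply the Bellman operator of the mixed policy. The advantage cancels, leaving the Jensen-Shannon term and one quadratic term, and iterating the operator gives the theorem. The proof needs no auxiliary lemma, keeps every term and constant, and holds for every mixing weight.

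## I. Introduction

MERL algorithms such as Soft Actor-Critic (SAC) [2] reward a policy for its entropy as well as its return. When several such agents exchange policies, each needs to know whether mixing in a received policy will help.

### A. Problem Statement and Motivation

Yu *et al.* [1, Theorem 1] answer this question by extending the bound of Conservative Policy Iteration (CPI) [3] to MERL. They bound the gain from mixing below by a linear advantage term, minus a quadratic penalty, plus a Jensen-Shannon (JS) bonus.

The difficulty is that the bound averages the advantage over the states visited by the *current* policy. The performance difference identity averages it over the states visited by the *mixed* policy. A proof that starts from this identity must therefore go on to control the mismatch. We arrange the computation so that the mismatch never arises.

### B. Contribution

- We prove [1, Theorem 1] in full from one Bellman computation. The proof uses no coupling, no perturbation of an inverse operator and no distance between state distributions.
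- For bounded soft values, the same computation gives the exact performance gap, and hence a matching upper bound.
- Changing one discount factor recovers the slightly smaller penalty that occurs inside the proof in [1]. A two-state example attains it at every temperature.

### C. Related Works

Kakade and Langford [3] control the mismatch by conditioning on whether the mixed policy has yet followed the referential one. Schulman *et al.* [4] extend this coupling to general policies and give a second proof by matrix perturbation. Ref. [1] follows the coupling route, adding the expression of the JS divergence as an entropy gap, which goes back to Lin [5].

The shortest earlier route that we know is that of safe policy iteration [6] and of Achiam *et al.* [7], [8], which adapts readily to MERL. It expresses the difference of two visitation measures through a matrix inverse, bounds its $\ell_1$ norm, and applies Hölder's inequality. Recent analyses use similar tools. Ref. [9] perturbs inverse operators on general state spaces, while the entropy-regularized bounds in [10], [11] estimate the change in the state distribution.

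Our ingredients have clear precedents. Recovering a return from the Bellman residual of an arbitrary function is standard, and underlies potential-based shaping [12]. Closest to our work, Achiam [7] allows an arbitrary function in his bound and notes that the unknown value of the new policy would be the ideal choice, but he retains the comparison of visitation measures. Our function is a first-order approximation to that ideal choice. Its correction term is the soft state-value analogue of the first Taylor term of Tang *et al.* [13], whose improvement bound requires the two policies to lie within a radius of convergence. Correcting a test function to cancel a lower-order term is also the idea of the perturbed test function method [14].

What we add is the observation that, for this choice of function, the residual computation alone proves the theorem. Table I compares the approaches.

**Table I. Comparison with related proofs** (● yes, ○ no).

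| References | Maximum entropy | Tool for the second-order error |
|---|:-:|---|
| [3], [4] | ○ | Coupling of trajectories |
| [4], [6]–[9] | ○ | Perturbation of an inverse operator |
| [13] | ○ | Tail of a Taylor series |
| [1] | ● | Coupling of trajectories |
| [10], [11] | ● | Comparison of state distributions |
| **This work** | ● | Two averages of a function $u$ differ by at most $2\sup\lvert u\rvert$ |

### D. Paper Organization

Sections II and III fix the notation and the problem. Section IV contains the theorem and its entire proof. Section V discusses simplicity, sharpness and scope, and Section VI concludes. The Appendix proves two side results that the main proof does not use.

## II. Preliminary

Consider a Markov decision process with transition law $p$, rewards $r(s,a)\in[0,R]$, discount $\gamma\in[0,1)$, initial distribution $\rho_0$ and temperature $\alpha\ge0$. For a policy $\mu$ and a function $f$ of the state, write

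$$
H_\mu(s)=H(\mu(\cdot|s)),\qquad P_\mu f(s)=\mathbb E_{a\sim\mu(\cdot|s),\,s'\sim p(\cdot|s,a)}[f(s')],
$$

where $H$ is the entropy. For continuous actions, sums over actions are read as integrals. The soft Bellman operator is

$$
T_\mu f(s)=\mathbb E_{a\sim\mu}[r(s,a)]+\alpha H_\mu(s)+\gamma P_\mu f(s). \tag{1}
$$

In particular,

$$
T_\mu(f+h)=T_\mu f+\gamma P_\mu h. \tag{2}
$$

The function $T_\mu^n0$ is the expected soft return of the first $n$ steps. Its limit is the soft value $V^\mu$, which satisfies $T_\mu V^\mu=V^\mu$. The objective and the advantage are

$$
\eta(\mu)=\mathbb E_{\rho_0}[V^\mu],\qquad A_\mu(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim p(\cdot|s,a)}[V^\mu(s')]-V^\mu(s).
$$

As in [1], the visitation measure $d_\mu$ is unnormalized, with mass $1/(1-\gamma)$:

$$
\mathbb E_{s\sim d_\mu}[f(s)]:=\mathbb E_{\rho_0}\Big[\sum_{t\ge0}\gamma^tP_\mu^tf\Big]. \tag{3}
$$

Throughout, the quantities in the theorem are taken to be finite, and entropies to be bounded above. The latter is automatic for finite action sets and for bounded continuous ones, which are the settings of [1]. It serves only to make the expectations exist and to discard the terminal term in (11) below, a term that the telescoping sum in [1] also discards.

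## III. System Model and Problem Formulation

An agent holds a policy $\pi$, receives a referential policy $\tilde\pi$, and for some $\beta\in[0,1]$ forms

$$
\pi_{\rm mix}=(1-\beta)\pi+\beta\tilde\pi. \tag{4}
$$

We abbreviate the subscript $\pi_{\rm mix}$ to "mix". The goal is to bound $\eta(\pi_{\rm mix})-\eta(\pi)$ in terms of two functions of the state. The first is the soft advantage of $\tilde\pi$,

$$
g(s):=\mathbb E_{a\sim\tilde\pi}\big[A_\pi(s,a)+\alpha H(\tilde\pi(\cdot|s))\big]=T_{\tilde\pi}V^\pi(s)-V^\pi(s). \tag{5}
$$

The second is the skew JS divergence $J(s):=\mathrm D_{\rm JS}^\beta(\tilde\pi(\cdot|s)\Vert\pi(\cdot|s))$, that is,

$$
J(s)=\beta\sum_a\tilde\pi(a|s)\log\frac{\tilde\pi(a|s)}{\pi_{\rm mix}(a|s)}+(1-\beta)\sum_a\pi(a|s)\log\frac{\pi(a|s)}{\pi_{\rm mix}(a|s)}. \tag{6}
$$

It takes values in $[0,\log 2]$, a term of weight zero being read as zero.

## IV. Mixed Policy Improvement Bound under MERL

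**Theorem 1** (Mixed Policy Improvement Bound [1]). *Let $\pi,\tilde\pi$ be any policies, let $\beta\in[0,1]$, and put $\varepsilon:=\sup_s|g(s)|$. Then*

$$
\begin{aligned}
\eta(\pi_{\rm mix})-\eta(\pi)\ \ge\ &\beta\,\mathbb E_{s\sim d_\pi,\,a\sim\tilde\pi}\big[A_\pi(s,a)+\alpha H(\tilde\pi(\cdot|s))\big]-\frac{2\gamma\varepsilon\beta^2}{(1-\gamma)^2}\\
&+\alpha\,\mathbb E_{s\sim d_{\rm mix}}\big[\mathrm D_{\rm JS}^\beta(\tilde\pi(\cdot|s)\Vert\pi(\cdot|s))\big].
\end{aligned} \tag{7}
$$

*Proof.* Define the corrected soft value function

$$
W:=V^\pi+\beta u,\qquad\text{where}\quad u:=\sum_{t\ge0}\gamma^tP_\pi^t\,g. \tag{8}
$$

Then $u=g+\gamma P_\pi u$ and $|u|\le\varepsilon/(1-\gamma)$.

Splitting the logarithms in (6) gives $H_{\rm mix}=(1-\beta)H_\pi+\beta H_{\tilde\pi}+J$. The other terms of (1) are linear in the policy, so

$$
\begin{aligned}
T_{\rm mix}W&=(1-\beta)\,T_\pi W+\beta\,T_{\tilde\pi}W+\alpha J\\
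&\overset{(a)}{=}(1-\beta)\big(V^\pi+\beta\gamma P_\pi u\big)+\beta\big(V^\pi+g+\beta\gamma P_{\tilde\pi}u\big)+\alpha J\\
&\overset{(b)}{=}W+e,
\end{aligned} \tag{9}
$$

where $(a)$ uses (2), $T_\pi V^\pi=V^\pi$ and (5), $(b)$ uses $g+\gamma P_\pi u=u$, and

$$
e:=\alpha J+\gamma\beta^2\big(P_{\tilde\pi}u-P_\pi u\big)\ \ge\ \alpha J-\frac{2\gamma\varepsilon\beta^2}{1-\gamma}. \tag{10}
$$

Iterating (9) with the help of (2) gives

$$
W+\sum_{t<n}\gamma^tP_{\rm mix}^t\,e\;=\;T_{\rm mix}^nW\;=\;T_{\rm mix}^n0+\gamma^nP_{\rm mix}^nW. \tag{11}
$$

Since $W$ is bounded above, letting $n\to\infty$ and inserting (10) yields

$$
V^{\pi_{\rm mix}}\ \ge\ V^\pi+\beta u-\frac{2\gamma\varepsilon\beta^2}{(1-\gamma)^2}+\alpha\sum_{t\ge0}\gamma^tP_{\rm mix}^tJ .
$$

By (3), the average of this inequality over $\rho_0$ is (7). ∎

**Remark:** The function $W$ can be read off from the statement, since its $\rho_0$-average is $\eta(\pi)$ plus the linear term of (7). That term therefore carries the measure $d_\pi$ from the start. Only $e$ is summed along the mixed policy. Its JS part is wanted under $d_{\rm mix}$, and its other part is of order $\beta^2$ at every state, so it does not matter which states are visited.

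If $V^\pi$ is bounded, as it is for finite action sets, the last term of (11) tends to zero and we obtain an identity.

**Corollary 1** (Exact Performance Gap). *If $V^\pi$ is bounded, then*

$$
\eta(\pi_{\rm mix})-\eta(\pi)=\beta\,\mathbb E_{d_\pi}[g]+\alpha\,\mathbb E_{d_{\rm mix}}[J]+\gamma\beta^2\,\mathbb E_{d_{\rm mix}}\big[P_{\tilde\pi}u-P_\pi u\big], \tag{12}
$$

*and the last term has absolute value at most $2\gamma\varepsilon\beta^2/(1-\gamma)^2$.*

## V. Discussions

### A. Comparison with the Shortest Earlier Route

Adapted to MERL, the method of [6]–[8] proves (7) in four steps.

1. Compute and iterate the Bellman residual of $V^\pi$, obtaining $\eta(\pi_{\rm mix})-\eta(\pi)=\mathbb E_{d_{\rm mix}}[\beta g+\alpha J]$.
2. Express both visitation measures through inverse operators, and derive $d_{\rm mix}-d_\pi=\gamma\beta\,d_\pi(P_{\tilde\pi}-P_\pi)(I-\gamma P_{\rm mix})^{-1}$.
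3. Estimate the operator norms to get $\Vert d_{\rm mix}-d_\pi\Vert_1\le2\gamma\beta/(1-\gamma)^2$.
4. Split $\mathbb E_{d_{\rm mix}}[g]$ and apply Hölder's inequality.

Our proof is Step 1 alone, carried out for $W$ in place of $V^\pi$. Steps 2–4 give way to the two properties of the geometric series stated after (8). One could also reach (12) from the second-order resolvent expansion used in [4], [9], so we claim novelty for the derivation rather than for that identity.

### B. Sharpness of the Penalty

Just before its last step, the proof in [1] has a slightly smaller penalty, of the same form as in [3]. Our method gives this penalty too.

**Theorem 2** (Sharp Penalty). *Inequality (7) remains true with the penalty*

$$
\frac{2\gamma\varepsilon\beta^2}{(1-\gamma)\big(1-\gamma(1-\beta)\big)}. \tag{13}
$$

*For all $\alpha,\beta,\gamma$, equality then holds in a two-state process with $\varepsilon>0$.*

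Appendix A gives the proof. For $\alpha=0$, tightness on two states was already remarked in [3].

### C. Mixture of Parameters

Theorem 1 concerns mixtures of distributions. Ref. [1, Theorem 2] also proposes a criterion for the parameter mixture $\theta+\zeta(\tilde\theta-\theta)$, obtained through a Taylor approximation. It predicts an improvement whenever $\mathbb E_{d_\pi}[g]>0$ and $\zeta>0$ is below a threshold built from the Fisher information. We do not claim that criterion. Appendix B shows that it does not hold as an exact guarantee for general parameterizations.

## VI. Conclusions & Future Work

We have proved the mixed policy improvement bound by iterating the mixed Bellman operator from $V^\pi+\beta u$. This choice makes any comparison of state distributions unnecessary, and it displays the error term explicitly. Since $u$ is the value of the current policy for the reward $g$, it can be learned by ordinary policy evaluation. Whether an estimate of the last term in (12) permits larger safe mixing weights in practice is a question for future work.

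## Appendix: Proofs

### A. Proof of Theorem 2

Put $\lambda=\gamma(1-\beta)$, $\hat u=\sum_{t\ge0}\lambda^tP_\pi^tg$ and $\hat W=V^\pi+\beta\hat u$. Since $\hat u=g+\lambda P_\pi\hat u$, step $(a)$ of (9) now gives

$$
T_{\rm mix}\hat W=\hat W+\alpha J+\gamma\beta^2P_{\tilde\pi}\hat u .
$$

Iterating as in (11) and using $|\hat u|\le\varepsilon/(1-\lambda)$, we find

$$
\eta(\pi_{\rm mix})-\eta(\pi)\ge\beta\,\mathbb E_{\rho_0}[\hat u]+\alpha\,\mathbb E_{d_{\rm mix}}[J]-\frac{\gamma\varepsilon\beta^2}{(1-\gamma)(1-\lambda)} .
$$

Replacing $\hat u$ by $u$ costs at most the other half of (13), because

$$
|u-\hat u|\le\varepsilon\sum_{t\ge0}(\gamma^t-\lambda^t)=\frac{\gamma\varepsilon\beta}{(1-\gamma)(1-\lambda)} .
$$

For equality, take two states $x,y$ and start at $x$. Action $0$ keeps the state and pays $R/2>0$. Action $1$ leads to $y$, and pays $R$ at $x$ and $0$ at $y$. Let $\pi$ always choose $0$, and let $\tilde\pi$ always choose $1$.

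Then $V^\pi$ is constant, $g(x)=-g(y)=\varepsilon=R/2$, and $u=g/(1-\gamma)$. Hence $P_{\tilde\pi}u-P_\pi u$ equals $-2\varepsilon/(1-\gamma)$ at $x$ and $0$ at $y$. Since $d_{\rm mix}(x)=1/(1-\lambda)$, the last term of (12) is exactly the negative of (13). ∎

### B. A Counterexample for Parameter Mixture

Take one state, actions $a\in\{0,1,2\}$ with rewards $4,0,3$, temperature $\alpha=1/2$, any $\gamma\in(0,1)$, and $\pi_\theta(a)\propto\exp(\theta a)$. Then $\eta(\pi_\theta)=\phi(\theta)/(1-\gamma)$, where $\phi(\theta)=\mathbb E_{\pi_\theta}[r]+\frac12H(\pi_\theta)$.

Let the current parameter be $\theta=0$, where the Fisher information is $2/3$. With natural logarithms,

$$
\phi(0)=\tfrac73+\tfrac12\log3<3=\lim_{\theta\to\infty}\phi(\theta).
$$

Thus $g=\phi(\tilde\theta)-\phi(0)>0$ for a sufficiently large $\tilde\theta>0$, and the threshold in [1, Theorem 2] is positive.

However, the entropy is stationary at the uniform policy, so $\phi'(0)=\frac13\sum_a(a-1)\,r(a)=-\frac13$. Therefore $\eta(\pi_{\zeta\tilde\theta})<\eta(\pi_0)$ for all sufficiently small $\zeta>0$. ∎
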